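# Optimal Day-Ahead Reserve Commitments for Flexible Loads under Stochastic Real-Time Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A flexible load can offer as reserve only the power that it is drawing. If reserve is sold a day ahead, each unit sold obliges the load to consume in that slot, whatever the real-time energy price turns out to be.

In this paper, we ask how a rate-limited load with a hard deadline $T$ slots away should spread this obligation over time. We first take stationary, contracting Markov energy prices, whose innovations have finite variance and a positive Lipschitz density. The reserve price is constant, and high enough for a positive share of the capacity to be sold. We prove that, as $T$ and the demand grow in proportion, the optimal commitments converge in cumulative form to an explicit linear ramp that reaches the full rate at the deadline. The excess of the optimal cost over the fluid lower bound converges to an explicit constant. For constant commitments, and for a single final block, the excess grows like $\log T$, and we find the coefficients.

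We also treat seasonal prices for which the reserve price overtakes its opportunity cost for the last time before the deadline. If this crossing is transversal, ramping halves the coefficient of $\log T$, and no commitment does better. Finally, for i.i.d. energy prices with any integrable law and a nondecreasing reserve price, sorting a commitment into increasing order never raises its cost, at any horizon.

## 1. Introduction

An electric vehicle that stays plugged in for longer than it needs to charge can profit in two ways. It can wait for low energy prices, and it can let the system operator modulate its consumption as an ancillary service (AS). Both draw on the same flexibility, and how they compete depends on when each decision has to be made.

Kefayati and Baldick (2014) study a load that chooses its consumption and its reserve together in real time. The two uses then do not compete. A positive reserve price acts as a rebate on energy, all consumption is offered as reserve, and the load runs either at zero or at full rate in all but one slot. In their case study, however, reserve prices are known because they come from a day-ahead market. In such a market the quantity is also fixed in advance. This raises a question that their model leaves out: *if the reserve must be sold before the energy prices are seen, in which slots should the load sell it, and how much in each?*

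Several authors have studied advance commitments by flexible resources. Yao, Wong and Schober (2018) optimize the day-ahead regulation bid of a vehicle aggregator facing random arrivals and departures. Defourny and Moazeni (2018) divide a storage asset between regulation and arbitrage. Löhndorf and Wozabal (2023) show that a storage owner should hold capacity back from the day-ahead market for intraday trading. To our knowledge, the time profile of the optimal commitment of a deadline-constrained load has not been determined.

Once the commitment is fixed, what remains is a sequential allocation problem. With equal capacities and independent prices it is the multisecretary problem, which the recursion of Derman, Lieberman and Ross (1972) solves. Arlotto and Gurvich (2019) prove bounded regret for values with finite support. For uniform values the regret is of order $\log T$ (Lueker, 1998; Bray, 2019), and Besbes, Kanoria and Kumar (2022) describe how the order depends on the law. In dynamic pricing, Jasin (2014) bounds the gap to the fluid relaxation by $O(\log T)$, and Wang and Wang (2022) show that this order is attained. In all of these works the sizes of the successive opportunities are given. Our load chooses them.

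The profile we find has a precedent in another subject. Linearly decaying step sizes remove a logarithm from last-iterate bounds for subgradient methods (Zamani & Glineur, 2023; Defazio et al., 2023). Schaipp et al. (2025) show the same for a constant step followed by a linear decay. The bounds in the last two papers contain a sum much like (5) below, so the fact that a linear taper keeps such a sum bounded is not new.

In this paper, we prove that this sum gives the true second-order cost of the optimal commitment, with the exact constant and with correlated prices. The lower bound applies to every commitment and every real-time policy, and it identifies the optimal profile uniquely. In the stationary case the load escapes the logarithmic loss altogether, although its prices are continuous. For i.i.d. prices we add an exact ordering theorem. Our tools are martingale multipliers (Rockafellar & Wets, 1976), re-solving in the manner of Jasin (2014), the Poisson equation (Gordin, 1969; Benveniste, Métivier & Priouret, 1990), and a rearrangement inequality of Lorentz (1953).

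Section 2 sets up the model. Section 3 states and discusses the results, Section 4 evaluates them on examples, and Section 5 concludes. The proofs are in the appendices.

## 2. System Model

The load must receive $d\in(0,T)$ units of energy in slots $t=0,\dots,T-1$, and at most one unit per slot. Before any energy price is seen, it chooses a *commitment* $r\in[0,1]^T$ with $\sum_t r_t\le d$. It earns the known reserve price $b_t$ on each unit of $r_t$, and it cannot buy the commitment back.

In slot $t$ the load sees the energy price $\pi_t$ and consumes $e_t$, which may depend on all prices seen so far. As in Kefayati and Baldick (2014), reserve deployments cancel within each slot and need no headroom below the rate limit. We take their penalty for unmet demand to be infinite. The constraints are thus
$$r_t\le e_t\le 1,\qquad \sum_t e_t=d,$$
and the costs are
$$J(r)=\inf_e\ \mathbb E\sum_t\pi_te_t-\sum_t b_tr_t,\qquad J^*=\inf_r J(r).$$

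We call $c_t=1-r_t$ the *free capacity*, $y_t=1-e_t$ the *skipped energy*, and $\ell=T-d$ the *laxity*. The constraints become $0\le y_t\le c_t$ and $\sum_t y_t=\ell$.

The asymptotic results use the following setting. It includes Gaussian errors, independent or first-order autoregressive, around a daily price curve.

**Assumption A.** The following data do not depend on $T$.

- The laxity is $\ell=\bar\ell T$, with $0<\bar\ell<1$.
- The prices are $b_t=b(t/T)$ and $\pi_t=\mu(t/T)+x_t$, where $b$ is bounded and $\mu$ is Lipschitz on $[0,1]$.
- The process $(x_t)_{t\in\mathbb Z}$ is the stationary solution of $x_t=\lambda(x_{t-1})+\epsilon_t$, where $\lambda$ is $\rho$-Lipschitz for some $\rho\in(0,1)$.
- The $\epsilon_t$ are i.i.d., with finite variance and a positive Lipschitz density on $\mathbb R$.

The stationary law then also has finite variance and a positive, bounded, Lipschitz density.

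Fix a price level $\nu$, and put $u(s)=\nu-\mu(s)$ for $s\in[0,1]$. Let $f(s)$ be the stationary density at $u(s)$, and define
$$p(s)=\mathbb P\{x_0>u(s)\},\qquad H(s)=\mathbb E(x_0-u(s))^+,\qquad \Delta(s)=b(s)-H(s),$$
$$\sigma^2(s)=\sum_{j\in\mathbb Z}\operatorname{Cov}\big(\mathbb 1\{x_0>u(s)\},\mathbb 1\{x_j>u(s)\}\big),\qquad \kappa(s)=\frac{\sigma^2(s)}{f(s)}.$$
A subscript $t$ on these functions means evaluation at $s=t/T$. Lemma 1 below shows that $\kappa>0$.

For $0\le y\le c$ we have
$$(\pi-\nu)y=c(\pi-\nu)^+-|\pi-\nu|\,\big|y-c\mathbb 1\{\pi>\nu\}\big|.$$
Summing over the slots gives
$$J(r)=J_0+\sum_t\big(\Delta_tc_t+\Delta_t^-\big)+\Gamma(c),\tag{1}$$
where $\Delta^-=\max\{-\Delta,0\}$ and
$$J_0=\nu d+\sum_t\big(\mathbb E\pi_t-\nu-\max\{b_t,H_t\}\big),$$
$$\Gamma(c)=\inf_y\ \mathbb E\sum_t|\pi_t-\nu|\,\big|y_t-c_t\mathbb 1\{\pi_t>\nu\}\big|.\tag{2}$$

The last two terms of (1) are nonnegative, so $J_0$ is a lower bound, which we call the *fluid bound*. It holds even for a load that learns all energy prices right after committing.

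The quantity $H_t$ is the opportunity cost of reserve. It is the value of the option to skip slot $t$ when energy can be replaced at price $\nu$. The term $\Gamma(c)$ is the cost of having to meet the demand exactly on every sample path.

## 3. Optimal Reserve Commitment without Capacity Reservation

We begin with the main result, for stationary correlated prices, and describe the policy that goes with it. We then add seasonality, and end with an exact result for independent prices.

When $\mu$ and $b$ are constant, we choose $\nu$ so that $\Delta=0$. First-order reasoning then fixes the total free capacity at $\ell/p$, but says nothing about where to put it.

**Theorem 1.** *Let Assumption A hold with $\mu$ and $b>0$ constant, and let $\nu$ be the unique solution of $H=b$. Suppose that $a=\bar\ell/p<1$. Define*
$$r^*(s)=\big(1-\beta(1-s)\big)^+,\tag{3}$$
*where*
$$(\beta,\Psi)=\begin{cases}(2a,\ 2a), & a\le\frac12,\\[4pt] \Big(\dfrac1{2(1-a)},\ 1+\dfrac12\log\dfrac a{1-a}\Big), & a\ge\frac12.\end{cases}\tag{4}$$
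*Then the following hold as $T\to\infty$.*

*(a) $J^*-J_0\to\kappa\Psi$, and the commitment $r_t=r^*(t/T)$ attains this limit.*

*(b) Every sequence of commitments with $J(r)-J^*\to0$ satisfies*
$$\sup_{0\le s\le1}\Big|\frac1T\sum_{t<sT}r_t-\int_0^s r^*\Big|\to0.$$

*(c) The best constant commitment costs $J_0+\frac{a\kappa}2\log T+O(1)$. The best block commitment $r_t=\mathbb 1\{t\ge N\}$ costs $J_0+\frac\kappa2\log T+O(1)$.*

Appendix A contains the proof.

The condition $a<1$ says that a positive share $1-a$ of the capacity is worth selling. If more than half is sold, the ramp covers the whole stay. Otherwise the load sells nothing at first, and ramps from zero to full rate over the last $2(1-a)T$ slots.

The limit in (a) is reached by the following procedure.

1. Solve $\mathbb E(\pi_0-\nu)^+=b$, compute $a$, and commit $r_t=r^*(t/T)$.
2. In slot $t$, let $q_t$ be the remaining laxity divided by the remaining free capacity $\sum_{i\ge t}c_i$.
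3. Consume $r_t$ if $\pi_t$ lies in the top $q_t$ fraction of the stationary price law. Otherwise consume at full rate.
4. Once $q_t$ leaves a fixed small neighborhood of $p$, or only a suitable fixed number of slots remain, spread the remaining laxity in proportion to the free capacities.

Given the quantile function, this takes constant work per slot and no table of thresholds. It uses only the marginal law of the price. Correlation changes the constant $\kappa$, but leaves both the commitment and the real-time rule unchanged.

The ramp has a simple economic explanation. Each free slot adds a random error, of effective variance $\sigma^2c_t^2$, to the energy received. Later free slots must absorb that error by moving their threshold away from $\nu$. The resulting cost is about
$$\frac\kappa2\sum_t\frac{c_t^2}{\sum_{i>t}c_i},\tag{5}$$
and Lemmas 3 and 4 make this precise. For equal capacities, (5) is a harmonic sum. Selling more reserve near the deadline shrinks the errors just when there is little time left to correct them.

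With seasonal prices, the sign of $\Delta$ tells the load to sell all or nothing in each slot. This rule is right to first order, but a short ramp after the last free period can still improve on it.

**Theorem 2.** *Let Assumption A hold. Suppose that, for some $\nu$, the set $U=\{s:\Delta(s)<0\}$ is a finite union of intervals with $\int_Up=\bar\ell$ and $s^*=\sup U<1$. Suppose also that there are $s_0<s^*$, $k\ge0$ and $C_0\ge1$ such that $(s_0,s^*)\subset U$ and*
$$C_0^{-1}|s-s^*|^k\le|\Delta(s)|\le C_0|s-s^*|^k\qquad\text{for } s\in(s_0,1],\ s\ne s^*.$$
*Then*
$$J^*=J_0+\frac{\kappa(s^*)}{2(k+1)}\log T+O(1).$$
*This cost is attained by the all-or-nothing commitment $r_t=\mathbb 1\{t/T\notin U\}$ with its last jump replaced by a linear ramp of length $\Theta(T^{k/(k+1)})$. Without the ramp, that commitment costs $J_0+\frac12\kappa(s^*)\log T+O(1)$.*

Appendix B contains the proof.

A transversal crossing has $k=1$. The ramp then lasts about $\sqrt T$ slots and halves the coefficient. Flatter crossings call for longer ramps, and Theorem 1 is the extreme case in which $\Delta$ vanishes throughout.

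For independent prices, the preference for selling late holds at every horizon and needs no smoothness.

**Theorem 3.** *Let the $\pi_t$ be i.i.d. with any integrable law, and let $b_0\le\dots\le b_{T-1}$. For every $T$, $d$ and commitment $r$, the nondecreasing rearrangement $r^\uparrow$ satisfies $J(r^\uparrow)\le J(r)$.*

Appendix C contains the proof.

When the prices in Theorem 1 are independent, Theorem 3 strengthens it in two ways. First, a block is best among all commitments in $\{0,1\}^T$, so each of them costs at least $J_0+\frac\kappa2\log T-O(1)$. Second, the commitments in (b) may be sorted, and they then converge to $r^*$ pointwise on $(0,1)$.

## 4. Numerical Analysis

The figures in this section are evaluated from formulas, without simulation.

Fractional commitments already help at $T=3$. Let $d=2$ and $b=1/4$, and let the prices be independent and equal to $0$ or $1$ with equal probability. Committing zero, one or two whole slots costs $5/8$, $1/2$ and $1/2$, respectively. Committing half of every slot leaves half a unit to buy, at expected price $1/8$. The cost is then $\frac34+\frac1{16}-\frac38=\frac7{16}$.

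Next take stationary Gaussian autoregressive prices with standard deviation $10$ and lag-one correlation $\rho$. Let $b=10/\sqrt{2\pi}$ and $d=3T/4$. Then $p=a=1/2$, and the ramp is $r_t=t/T$ for every $\rho$. The Gaussian orthant formula gives
$$\kappa=10\sqrt{2\pi}\,\Big(\frac14+\frac1\pi\sum_{j\ge1}\arcsin\rho^j\Big).$$
The leading terms of $J-J_0$ are as follows.

| $\rho$ | Ramp | Best constant | Best block |
|---|---|---|---|
| 0 | 6.3 | $1.6\log T$ | $3.1\log T$ |
| 0.5 | 14.5 | $3.6\log T$ | $7.2\log T$ |
| 0.8 | 40.0 | $10.0\log T$ | $20.0\log T$ |

The last two columns omit bounded terms. All three columns are second-order corrections to a cost that is typically of order $T$.

The comparison also bears on two-stage models, in which all energy prices are revealed at once after the commitment. For i.i.d. prices and constant $b$, the objective of such a model is convex and symmetric in $r$, so it has a constant minimizer. Under the assumptions of Theorem 1, that commitment is worse than the ramp by an unbounded amount when prices in fact arrive one at a time.

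## 5. Conclusion

Selling reserve in advance changes the form of a flexible load's best offer. Under the stationary assumptions of Theorem 1, the asymptotically optimal offer is a linear ramp, and it comes within an explicit constant of the fluid bound. Under the seasonal assumptions of Theorem 2, the order of the last crossing between the reserve price and its opportunity cost determines how much of the logarithmic loss a ramp removes.

We have treated a single price-taking load with a hard deadline and balanced deployments. Unbalanced deployments would make the committed slots a second source of error in the energy received. We do not know the optimal profile in that case.

## Appendix A. Proof of Theorem 1

We first prove four lemmas under Assumption A. They allow seasonality, so that they also serve for Theorem 2.

Write $\mathcal F_t=\sigma(x_i:i\le t)$ and $X_t=\pi_t-\nu=x_t-u_t$, and let $\|\cdot\|_q$ be the $L^q$ norm. Constants $C$ and $O(\cdot)$ depend only on the model, on $\nu$, and on the constant $A$ in a lemma's hypothesis. For martingale differences $\xi_i$ and $q\ge2$, the inequalities of Burkholder (1973) and Minkowski give
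$$\Big\|\max_{j\le t}\Big|\sum_{i\le j}\xi_i\Big|\Big\|_q\le C_q\Big(\sum_{i\le t}\|\xi_i\|_q^2\Big)^{1/2}.\tag{6}$$

Let $P$ be the transition operator of $(x_t)$ and let $W(x)=(1+|x|)^{1/4}$. Define
$$\varphi_z(x)=\mathbb 1\{x>z\}-\mathbb P\{x_0>z\},\qquad h_z=\sum_{j\ge1}P^j\varphi_z,$$
$$D_t(z)=\varphi_z(x_t)+h_z(x_t)-h_z(x_{t-1}).$$
We abbreviate $D_t=D_t(u_t)$.

**Lemma 1.**

*(i) $|P^j\varphi_z(x)|\le C\rho^j(1+|x|)$ for $j\ge0$. Moreover, $|h_z|\le CW$ and $|h_z-h_{z'}|\le C|z-z'|^{3/4}W$.*

*(ii) If $z,z'$ are $\mathcal F_{t-1}$-measurable and $|z-z'|\le A$, then*
$$\mathbb E[D_t(z)\mid\mathcal F_{t-1}]=0,\qquad\|D_t(z)\|_8\le C,\qquad\|D_t(z)-D_t(z')\|_2\le C\|z-z'\|_2^{1/2}.$$

*(iii) $\sigma^2(s)=\mathbb E D_0(u(s))^2>0$, and $|\sigma^2(s)-\sigma^2(s')|\le C|s-s'|^{1/2}$.*

*Proof.* (i) Drive a chain started at $x$ and a stationary chain with the same innovations. Their distance contracts by $\rho$ at each step. The distribution function of the last innovation is Lipschitz, so integrating it out gives the first bound.

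For $j\ge1$ we also have $|P^j\varphi_z|\le1$ and $|P^j\varphi_z-P^j\varphi_{z'}|\le C|z-z'|$. Combine each of these with the first bound through $\min\{v,v'\}\le v^{3/4}v'^{1/4}$, and sum over $j$.

(ii) The first claim follows from $P(\varphi_z+h_z)=h_z$, and the second from $\|W(x_0)\|_8<\infty$. For the third, $x_t$ has a bounded conditional density, so the $\varphi$ terms differ by at most $C\|z-z'\|_2^{1/2}$ in $L^2$. By (i) and Hölder's inequality, the $h$ terms differ by at most $C\|z-z'\|_2^{3/4}$.

(iii) For fixed $z$, the partial sums of $\varphi_z(x_t)$ and of $D_t(z)$ differ by a term bounded in $L^2$. They therefore have the same asymptotic variance, which gives the formula.

The function $h_z$ is continuous, being a locally uniform limit of continuous functions, while $\varphi_z$ jumps. Hence $\varphi_z+h_z$ is not almost everywhere constant. Since $x_0$ has a positive density given $x_{-1}$, the variance of $D_0(z)$ is positive. The last claim follows from (ii). ∎

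Define
$$\psi_1(x,z)=|x|\,\mathbb 1\{x\text{ lies between }0\text{ and }z\},$$
$$\psi_2(x,z)=(x-z)^+-x^++z\mathbb 1\{x>0\}.$$
Both functions are nonnegative, vanish unless $x$ lies between $0$ and $z$, and do not decrease as $z$ moves away from $0$. Both satisfy $\int\psi_i(x,z)\,dx=z^2/2$. In addition, $\psi_2$ is 1-Lipschitz in $z$.

**Lemma 2.** *Let $n\ge1$ and $K=\lceil n^{1/4}\rceil$. Suppose that $Z'$ is $\mathcal F_{t-K}$-measurable, $\|Z'\|_4\le An^{-1/2}$, and $|Z-Z'|\le An^{-3/4}$. Then, for $i=1,2$,*
$$\mathbb E\psi_i(X_t,Z)\le\tfrac12f_t\,\mathbb EZ'^2+Cn^{-5/4}.$$

*Proof.* Put $\zeta=An^{-3/4}$. Then
$$\psi_i(x,Z)\le\psi_i\big(x,(Z'+\zeta)^+\big)+\psi_i\big(x,-(\zeta-Z')^+\big).$$
The right side is an $\mathcal F_{t-K}$-measurable function of $x$. It is supported on $|x|\le|Z'|+\zeta$, and its integral is at most $\frac12(|Z'|+2\zeta)^2$.

Apply the coupling of Lemma 1 to the Lipschitz innovation density. It shows that the density of $X_t$ given $\mathcal F_{t-K}$ is at most
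$$f_t+C|x|+C\rho^K(1+|x_{t-K}|)$$
at the point $x$. The first term contributes at most $\frac12f_t\mathbb EZ'^2+O(n^{-5/4})$. The second contributes $O(n^{-3/2})$. By Cauchy–Schwarz, the third contributes $O(\rho^K/n)=O(n^{-5/4})$. ∎

The next lemma bounds $\Gamma$ from below for all commitments at once.

**Lemma 3.** *Let $\alpha,w_0,\dots,w_{T-1}$ be real, and set $w_i=0$ for $i<0$. Suppose that numbers $n_t\in[1,2T]$ satisfy*
$$\alpha^2+\sum_{i\le t}w_i^2+\max_{i\le t}|w_i|\le\frac A{n_t}\qquad(0\le t<T).$$
*Then every commitment satisfies*
$$\Gamma(c)\ge\alpha\Big(\sum_tc_tp_t-\ell\Big)+\sum_tc_tg_t-C\alpha^2T-C\sum_t|w_t-w_{t-1}|,$$
*where*
$$g_t=\sigma_t^2w_t-\tfrac12f_t\sum_{i\le t}\sigma_i^2w_i^2-Cn_t^{-5/4}.$$

*Proof.* The process $\Lambda_t=\alpha+\sum_{i\le t}w_iD_i$ is a martingale. Every feasible real-time policy therefore satisfies
$$\mathbb E\sum_t\Lambda_ty_t=\mathbb E\Big[\Lambda_{T-1}\sum_ty_t\Big]=\alpha\ell.$$
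The summand in (2) equals $c_tX_t^+-X_ty_t$, and $X_ty_t\le c_t(X_t-\Lambda_t)^++\Lambda_ty_t$. Hence
$$\Gamma(c)\ge\sum_tc_t\Big(\mathbb E[\Lambda_t\mathbb 1\{X_t>0\}]-\mathbb E\psi_2(X_t,\Lambda_t)\Big)-\alpha\ell.\tag{7}$$

The first expectation in (7) equals
$$\alpha p_t+\sum_{j=0}^tw_{t-j}\,\mathbb E\big[D_{t-j}\,P^j\varphi_{u_t}(x_{t-j})\big].$$
Let $v_j=\mathbb E[D_0(u_t)P^j\varphi_{u_t}(x_0)]$. By Lemma 1, the $j$th expectation in the sum differs from $v_j$ by at most $C(j/T)^{1/2}\rho^j$. Replacing it by $v_j$ for all $j$ costs $O(T^{-1/2}/n_t)=O(n_t^{-3/2})$.

Moreover, $|v_j|\le C\rho^j$ and
$$\sum_{j\ge0}v_j=\mathbb E\big[D_0(u_t)\big(D_0(u_t)+h_{u_t}(x_{-1})\big)\big]=\sigma_t^2.$$
So $\sum_jv_jw_{t-j}$ differs from $\sigma_t^2w_t$ by at most $C\sum_{j\ge0}\rho^j|w_{t-j}-w_t|$. Summed over $t$, this is at most $C\sum_t|w_t-w_{t-1}|$.

For the second expectation in (7), take $n=n_t$, $K=\lceil n^{1/4}\rceil$ and $Z'=\Lambda_{t-K}$, where $\Lambda_i=\alpha$ for $i<0$. By (6),
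$$\|Z'\|_4\le Cn^{-1/2},\qquad \|\Lambda_t-Z'\|_4\le CK^{1/2}/n.$$
Let $Z$ be the point of $[Z'-n^{-3/4},Z'+n^{-3/4}]$ nearest to $\Lambda_t$. Then
$$\mathbb E|\Lambda_t-Z|\le n^{9/4}\,\mathbb E|\Lambda_t-Z'|^4\le Cn^{-5/4}.$$
Lemma 2 and the Lipschitz property of $\psi_2$ now give
$$\mathbb E\psi_2(X_t,\Lambda_t)\le\tfrac12f_t\Big(\alpha^2+\sum_{i\le t}\sigma_i^2w_i^2\Big)+Cn^{-5/4}.$$
Substituting both estimates into (7) proves the lemma. ∎

The last lemma gives the matching upper bound.

**Lemma 4.** *Let $N\le T$, $c_{N-1}>0$, and $c_t=0$ for $t\ge N$. Put $n_t=N-t$ and $R_t=\sum_{i\ge t}c_if_i$. Suppose that $|\sum_tc_tp_t-\ell|\le A$, that $R_0\ge N/A$, and that*
$$\frac{c_t}{R_{t+1}}+\sum_{i=1}^t\frac{|c_i-c_{i-1}|}{R_{i+1}}\le\frac A{n_t}\qquad(t\le N-2).\tag{8}$$
*If $N$ exceeds a constant, then the commitment is feasible and*
$$\Gamma(c)\le\frac12\sum_{t\le N-2}\frac{\sigma_t^2c_t^2}{R_{t+1}}+C\sum_{t<N}c_tn_t^{-5/4}.$$

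*Proof.* **The policy.** Choose $\eta>0$ with $p(s)\pm2\eta f(s)\in(0,1)$ for all $s$. Put $\gamma_t=c_t/R_{t+1}$ and
$$\delta_t=\frac1{R_t}\Big(\ell-\sum_{i<t}y_i-\sum_{i\ge t}c_ip_i\Big).$$
Let $\tau$ be the first $t$ with $|\delta_t|>\eta$ or $n_t\le1+A/\eta$.

For $t<\tau$, let $z_t$ be the point at which the stationary tail probability equals $p_t+f_t\delta_t$, and set $y_t=c_t\mathbb 1\{x_t>z_t\}$. Substitution gives
$$\delta_{t+1}=\delta_t-\gamma_t\varphi_{z_t}(x_t).\tag{9}$$

For $t\ge\tau$, set $y_t=c_t(p_t+f_t\delta_\tau)$. We have $|\delta_0|\le A^2/N\le\eta$, and $\gamma_t\le\eta$ before $\tau$, so $|\delta_\tau|\le2\eta$. Thus $0\le y_t\le c_t$ and $\sum_t y_t=\ell$. For constant $\mu$ this is the procedure of Section 3, with $q_t=p+f\delta_t$.

For the analysis, we redefine $\delta_t$ after $\tau$ by continuing (9) up to $t=N-1$. In doing so we compute $z_t$ from $\delta_t$ clipped to $[-\eta,\eta]$. The stationary quantile function has a Lipschitz derivative on compact subsets of $(0,1)$. With $Z_t=z_t-u_t$, it follows that
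$$|Z_t|\le C|\delta_t|,\qquad|Z_t+\delta_t|\le C\delta_t^2,\qquad|z_{t+1}-z_t|+|Z_{t+1}-Z_t|\le C/n_t.\tag{10}$$

**Martingale approximation.** By (9),
$$\delta_t=\delta_0-\sum_{i<t}\gamma_iD_i(z_i)+B_t,\qquad B_t=\sum_{i<t}\gamma_i\big(h_{z_i}(x_i)-h_{z_i}(x_{i-1})\big).$$
We have
$$|\gamma_i-\gamma_{i-1}|\le\frac{|c_i-c_{i-1}|}{R_{i+1}}+f_i\gamma_{i-1}\gamma_i,$$
so (8) gives $\sum_{i=1}^t|\gamma_i-\gamma_{i-1}|\le C/n_t$. Summation by parts, Lemma 1(i) and (10) yield
$$|B_t|\le C\gamma_0W(x_{-1})+C\gamma_{t-1}W(x_{t-1})+C\sum_{i\le t-2}W(x_i)\big(n_i^{-7/4}+|\gamma_{i+1}-\gamma_i|\big).$$
Also,
$$\Big\|\max_{i<t}\gamma_iW(x_i)\Big\|_8\le C\Big(\sum_{i<t}n_i^{-8}\Big)^{1/8}\le Cn_t^{-7/8}.$$
These bounds and (6) give
$$\Big\|\max_{i\le t}|B_i|\Big\|_8\le Cn_t^{-3/4},\qquad\Big\|\max_{i\le t}|\delta_i|\Big\|_8\le Cn_t^{-1/2}.\tag{11}$$

By Lemma 1(ii), (10) and (11), $\|D_i(z_i)-D_i\|_2^2\le Cn_i^{-1/2}$. By orthogonality, replacing every $D_i(z_i)$ by $D_i$ changes $\sum_{i<t}\gamma_iD_i(z_i)$ by $O(n_t^{-3/4})$ in $L^2$. Using (10) once more,
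$$\Big\|Z_t-\sum_{i<t}\gamma_iD_i\Big\|_2\le Cn_t^{-3/4}.\tag{12}$$

**The cost.** The summand of (2) in slot $t$ is at most
$$c_t\psi_1(X_t,Z_t)+c_t|X_t|\mathbb 1\{\tau\le t\}.$$
By (11), $\mathbb P\{\tau\le t\}\le Cn_t^{-4}$. So the second term has mean at most $Cc_tn_t^{-2}$.

For the first term, apply Lemma 2 with $n=n_t$ and $Z'=Z_{\max\{t-K,0\}}$. Its hypotheses follow from (10) and (11). Since $|Z_t-Z'|\le Cn_t^{-3/4}$, (12) gives
$$\mathbb E\psi_1(X_t,Z_t)\le\tfrac12f_t\sum_{i<t}\gamma_i^2\sigma_i^2+Cn_t^{-5/4}.$$
Multiply by $c_t$ and sum over $t$. Since $\sum_{t>i}c_tf_t=R_{i+1}$, the lemma follows. ∎

We now prove Theorem 1. Here $p$, $f$ and $\sigma^2$ are constant, and $J(r)-J_0=\Gamma(c)$.

**Step 1: the limit problem.** For measurable $c:[0,1]\to[0,1]$, put
$$R(s)=\int_s^1c,\qquad I(c)=\int_0^1\frac{c^2}{R},$$
with $0/0=0$. We claim that $c^*=1-r^*=\min\{1,\beta(1-s)\}$ is the unique minimizer of $I$ subject to $R(0)=a$, and that $I(c^*)=2\Psi$.

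By (4), $\int_0^1c^*=a$. Let $\omega=c^*/R^*$, where $R^*(s)=\int_s^1c^*$. On the ramp, $\omega=2/(1-s)$. If $a>1/2$, there is also a flat part $[0,2a-1]$, on which $\omega=1/(a-s)$. The function $\omega$ is continuous on $[0,1)$, and integration gives $I(c^*)=\int c^*\omega=2\Psi$.

Put $\Omega(s)=\int_0^s\omega^2$ and $\Phi=2\omega-\Omega$. Then $\Phi'=\omega^2$ on the flat part and $\Phi'=0$ on the ramp. Thus $\Phi$ equals a constant $\bar\Phi$ on the ramp, and is at most $\bar\Phi$ before it.

Let $R(0)=a$ and $I(c)<\infty$. For $v<1$, completing the square and integrating by parts gives
$$\int_0^v\frac{c^2}R=\int_0^vc\,\Phi-R(v)\Omega(v)+\int_0^v\frac{(c-\omega R)^2}R.$$
By Cauchy–Schwarz,
$$4R(v)=\Big(\int_v^1\frac c{\sqrt R}\Big)^2\le(1-v)\int_v^1\frac{c^2}R=o(1-v).$$
Since $\Omega(v)=O(1/(1-v))$, the boundary term vanishes as $v\to1$. Subtracting the same identity for $c^*$, and using $\int c=\int c^*$, we obtain
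$$I(c)-I(c^*)=\int_0^1(c^*-c)(\bar\Phi-\Phi)+\int_0^1\frac{(c-\omega R)^2}R.$$
Both integrals are nonnegative, because $c^*=1$ wherever $\Phi<\bar\Phi$. Equality forces $R'=-\omega R$ almost everywhere, hence $R=R^*$. This proves the claim.

**Step 2: upper bound.** Take $N=T$ and $c_t=c^*(t/T)=\min\{1,\beta n_t/T\}$. Then $p\sum_t c_t=\ell+O(1)$.

By concavity, $\sum_{i>t}c_i\ge c_t(n_t-1)/2$. If $c_i\ne c_{i-1}$, then $|c_i-c_{i-1}|\le\beta/T$ and $R_{i+1}=f\beta n_i(n_i-1)/(2T)$. Hence (8) holds, with $A$ independent of $T$.

The error term of Lemma 4 is $O\big(\sum_{n\le T}n^{-1/4}/T\big)=O(T^{-1/4})$. Its main term is (5), whose summands are uniformly $O(1/T)$. By dominated convergence,
$$\limsup_{T\to\infty}\Gamma(c)\le\tfrac\kappa2I(c^*)=\kappa\Psi.$$

**Step 3: lower bound.** Lemma 3 with $w=0$, $\alpha=\pm T^{-1/2}$ and $n_t=T$ gives
$$\Gamma(c)\ge T^{-1/2}\Big|p\sum_tc_t-\ell\Big|-C.\tag{13}$$

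Consider any sequence of commitments, with $T\to\infty$, along which $\Gamma$ converges to a finite limit $\Gamma_\infty$. Along a subsequence, the step functions $s\mapsto c_{\lfloor sT\rfloor}$ converge weak-$*$ in $L^\infty$ to some $c:[0,1]\to[0,1]$. By (13), $\int c=a$.

For $\chi\in C^1[0,1]$, apply Lemma 3 with $\alpha=0$, $w_t=\chi(t/T)/(fT)$ and $n_t=T$. All error terms tend to zero, so
$$\Gamma_\infty\ge\kappa\int_0^1c(s)\Big(\chi(s)-\frac12\int_0^s\chi^2\Big)ds=\kappa\int_0^1\Big(c\chi-\frac12R\chi^2\Big).$$
By bounded approximation this holds for every bounded measurable $\chi$. Taking $\chi=\min\{c/R,M\}$ and letting $M\to\infty$ gives $\Gamma_\infty\ge\frac\kappa2I(c)$.

Together with Steps 1 and 2, this proves (a). It also shows that $c^*$ is the only weak-$*$ limit point of an asymptotically optimal sequence. The cumulative commitments are 1-Lipschitz after interpolation, so they converge uniformly. This proves (b).

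**Step 4: constant and block commitments.** Both have the form $c_t=\bar c\,\mathbb 1\{t<N\}$. Lemma 4, with $(\bar c,N)=(a,T)$ or $(1,\lceil aT\rceil)$, gives the upper bounds in (c).

For the lower bounds, apply Lemma 3 with $\alpha=0$, $n_t=\max\{N-t,1\}$ and $w_t=\mathbb 1\{t<N\}/(fn_t)$. Since $\sum_{m\ge n}m^{-2}\le n^{-1}+n^{-2}$, we have $g_t\ge\kappa/(2n_t)-Cn_t^{-5/4}$ for $t<N$. Hence
$$\Gamma(c)\ge\tfrac12\bar c\,\kappa\log N-C.$$
By (13), any such commitment with $\Gamma=O(\log T)$ has $\bar cN=aT+O(\sqrt T\log T)$. Setting $N=T$ or $\bar c=1$ completes (c). ∎

## Appendix B. Proof of Theorem 2

Write $t^*=\lceil s^*T\rceil$, $f^*=f(s^*)$ and $\kappa^*=\kappa(s^*)$. Let $L=\lceil MT^{k/(k+1)}\rceil$, where the constant $M\ge1$ is fixed below. Then $L=o(T)$ and
$$\log(T/L)=\frac{\log T}{k+1}+O(1).$$

**Lower bound.** Apply Lemma 3 with
$$\alpha=0,\qquad n_t=(t^*-t)^++L,\qquad w_t=\frac{\mathbb 1\{s_0T<t<t^*\}}{f^*n_t}.$$
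Its hypothesis holds with $A$ independent of $L$, and the total variation of $w$ is at most $C/L$.

Put $\xi_t=C\big(n_t^{-5/4}+(Tn_t)^{-1/2}\big)$, so that $\sum_{t<t^*}\xi_t=O(1)$. For $t<t^*$, both $f_t$ and $\sigma_t^2$ are within $C\sqrt{n_t/T}$ of their values at $s^*$. Therefore
$$g_t\ge\begin{cases}-\xi_t, & t\le s_0T,\\ \kappa^*/(2n_t)-\xi_t, & s_0T<t<t^*,\\ -C_1/L, & t\ge t^*,\end{cases}\tag{14}$$
with constants independent of $L$. By (1),
$$J(r)-J_0\ge\sum_t\big(\Delta_tc_t+\Delta_t^-+c_tg_t\big)-C.\tag{15}$$

If $t>s_0T$ and $|t-t^*|>L$, then
$$|\Delta_t|\ge C_0^{-1}(L/T)^k\ge C_0^{-1}M^{k+1}/L.$$
Fix $M$ so that $C_0^{-1}M^{k+1}\ge\max\{\kappa^*,C_1\}$. The summands of (15) fall into three groups.

- For $s_0T<t<t^*-L$, the summand is $(1-c_t)|\Delta_t|+c_tg_t\ge\kappa^*/(2n_t)-\xi_t$.
- For $t>t^*+L$, it is $c_t(\Delta_t+g_t)\ge0$.
- The remaining summands total at least $-O(1)$, by (14) and because $\Delta_tc_t+\Delta_t^-\ge0$.

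Hence $J(r)-J_0\ge\frac12\kappa^*\log(T/L)-O(1)$ for every commitment.

**Upper bound.** For an integer $N\in[t^*,t^*+L]$, set
$$c_t=\begin{cases}\mathbb 1\{t/T\in U\}, & t\le s_0T,\\ \min\{1,(N-t)^+/L\}, & t>s_0T.\end{cases}$$
Since $s^*<1$, we have $N\le T$ for large $T$.

The sum $\sum_t c_tp_t$ is at most $\ell+O(1)$ when $N=t^*$, and at least $\ell-O(1)$ when $N=t^*+L$. It rises by at most $1$ when $N$ rises by $1$. Choose $N$ so that it equals $\ell+O(1)$.

This $c_t$ agrees with $\mathbb 1\{t/T\in U\}$ unless $|t-t^*|\le L$. The middle term of (1) is therefore $O\big(1+L(L/T)^k\big)=O(1)$.

We check (8), now with $n_t=N-t$. For $t\le s_0T+1$, we have $R_{t+1}\ge T/C$, and $c$ has a bounded number of jumps in this range. For later $t$, the estimates of Step 2 in Appendix A apply, with slope $1/L$ and with $f$ bounded below. So Lemma 4 applies, and its error term is $O(1)$.

In its main term, the slots $t\le s_0T$ contribute $O(1)$. So do the slots with $n_t\le L$, each of which contributes $O(1/L)$. In the other slots, $\sum_{i>t}c_i=n_t-(L+1)/2\ge n_t/2$, and so
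$$\frac{\sigma_t^2c_t^2}{R_{t+1}}=\frac{\kappa^*}{n_t}\Big(1+O\Big(\frac L{n_t}+\sqrt{\frac{n_t}T}\Big)\Big).$$
Summing gives $\Gamma(c)\le\frac12\kappa^*\log(T/L)+O(1)$, which matches the lower bound.

**The all-or-nothing commitment.** For $c_t=\mathbb 1\{t/T\in U\}$, the middle term of (1) vanishes. This $c$ is the construction above with $L=1$, which gives $\Gamma(c)\le\frac12\kappa^*\log T+O(1)$. Inequalities (14) and (15) with $L=1$ give the matching lower bound. ∎

## Appendix C. Proof of Theorem 3

Let $\pi$ have the common law of the prices, and put $G(z)=\mathbb E(z-\pi)^+$. The function $G$ is convex, and both $G(z)$ and $z-G(z)$ are nondecreasing. Define the Bellman operator of a slot with free capacity $c$ by
$$(S_cV)(q)=\mathbb E\min_{0\le v\le c}\{\pi v+V(q-v)\}.$$
It preserves pointwise inequalities. The theorem rests on an exchange inequality.

**Lemma 5.** *If $V:\mathbb R\to\mathbb R$ is convex and Lipschitz, then so is $S_cV$. If moreover $c\ge c'\ge0$, then $S_cS_{c'}V\le S_{c'}S_cV$.*

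*Proof.* Let $m$ be the right derivative of $V$. Then
$$\pi v+V(q-v)=V(q)-\int_{q-v}^q(m(z)-\pi)\,dz.$$
Since $m$ is nondecreasing, the best $v$ collects exactly the positive part of the integrand. Therefore
$$(S_cV)(q)=V(q)-\int_{q-c}^qG(m(z))\,dz.\tag{16}$$
This is the independent-price recursion of Kefayati and Baldick (2014), written for an arbitrary capacity.

The right derivative of (16) is $m(q)-G(m(q))+G(m(q-c))$. It is bounded and nondecreasing, which proves the first claim.

Put
$$Q(z,z')=G\big(m(z)-G(m(z))+G(m(z'))\big),$$
so that $Q(z,z)=G(m(z))$. Applying (16) twice gives
$$(S_cS_{c'}V)(q)=V(q)-\int_{q-c'}^qQ(z,z)\,dz-\int_{q-c}^qQ(z,z-c')\,dz.$$
Exchange $c$ and $c'$ and subtract:
$$(S_{c'}S_cV-S_cS_{c'}V)(q)=\int_{q-c}^q\big[Q(z,z-c')-Q(z,\theta(z))\big]\,dz,\tag{17}$$
where $\theta(z)=z$ for $z<q-c'$, and $\theta(z)=z-c$ otherwise.

Both $\theta$ and the map $z\mapsto z-c'$ carry Lebesgue measure on $[q-c,q]$ to Lebesgue measure on $[q-c-c',q-c']$. Hence $G(m(z-c'))$ is the nondecreasing rearrangement of $G(m(\theta(z)))$.

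The inequality of Lorentz (1953) states that, for convex $G$ and bounded measurable $F_1,F_2$ on a bounded interval,
$$\int G(F_1+F_2)\le\int G(F_1^\uparrow+F_2^\uparrow).$$
Take $F_1=m-G\circ m$, which is already nondecreasing, and $F_2=G\circ m\circ\theta$. This shows that (17) is nonnegative. ∎

Let $V_\infty$ equal $0$ at the origin and $+\infty$ elsewhere. Dynamic programming in the variables $e_t-r_t\in[0,c_t]$ gives
$$J(r)=\sum_t(\mathbb E\pi-b_t)r_t+\big(S_{c_0}\cdots S_{c_{T-1}}V_\infty\big)\Big(d-\sum_tr_t\Big).\tag{18}$$

First replace $V_\infty$ by $V_M(q)=M|q|$. By Lemma 5 and the monotonicity of the operators, exchanging two adjacent capacities so that the larger comes first does not increase the last term of (18). Sorting $c$ into nonincreasing order therefore does not increase it.

Now let $M\to\infty$. For an increasing sequence of continuous functions, the minima over a compact interval increase to the minimum of the limit. Applying this and monotone convergence one slot at a time, we obtain
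$$S_{c_0}\cdots S_{c_{T-1}}V_M\ \uparrow\ S_{c_0}\cdots S_{c_{T-1}}V_\infty$$
for every order of the capacities. The comparison thus holds for $V_\infty$ too.

Finally, sorting $c$ downward sorts $r$ upward. This preserves $\sum_t r_t$, and it does not decrease $\sum_t b_tr_t$, because $b_t$ is nondecreasing. By (18), $J(r^\uparrow)\le J(r)$. ∎
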